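# INCLUSIONS BETWEEN THE COMPLEMENTARITY RANGES OF MULTIPLICATIVE TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real square matrix $A$, let $K(A)$ be the set of symmetric matrices $Q$ for which the semidefinite linear complementarity problem given by $X\mapsto AXA^T$ and $Q$ is solvable. When $A$ has rank at least three, all matrices $B$ with $K(A)\subseteq K(B)$ are determined, as are all $B$ for which the inclusion holds up to a set of measure zero. If $B$ is indefinite or skew-symmetric, either inclusion forces $B$ to be a multiple of $A$. The rank hypothesis cannot be lowered to two.

**Key words.** Multiplicative transformations, Complementarity range, Q-property, Invariant subspaces.

**AMS subject classifications.** 90C33, 15A63, 47B50.

## 1. Introduction.

Let $S^n$ denote the real symmetric $n\times n$ matrices, and write $X\succeq0$ when $X\in S^n$ is positive semidefinite. A matrix $A\in\mathbb R^{n\times n}$ defines the multiplicative transformation $M_A(X):=AXA^T$. For $Q\in S^n$, the semidefinite linear complementarity problem $\mathrm{SDLCP}(M_A,Q)$ asks for $X$ with
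$$X\succeq0,\qquad Y:=AXA^T+Q\succeq0,\qquad XY=0 .$$
See [6] for background. In analogy with the standard linear complementarity problem [5], we call
$$K(A):=\{Q\in S^n:\ \mathrm{SDLCP}(M_A,Q)\text{ has a solution}\}$$
the *range* of $A$. The Q-property of $M_A$ is the statement $K(A)=S^n$.

Earlier work asks when the range is as large as it can be. Every $Q$ has exactly one solution precisely when $A$ is positive or negative definite; see [7]. Sampangi Raman [9] showed that, for symmetric $A$, solvability alone forces definiteness. Balaji and Parthasarathy [3] extended this as follows.

**Theorem 1.1.** *A normal matrix $A$ satisfies $K(A)=S^n$ if and only if it is positive or negative definite.*

The Q-property for general $A$ is the subject of a later paper of Balaji [2], which we have not been able to consult. We claim no novelty for that case. Recently Sivakumar [10] determined the rank one matrices for which every feasible problem is solvable.

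The proof of Theorem 1.1 raises a different question. In [3], a single matrix $\widetilde Q$ is shown to lie outside the range of every skew-symmetric matrix, and outside the range of $(I+W_1)\oplus-(I+W_2)$ for all skew-symmetric $W_1,W_2$. The obstruction does not see $W_1$ and $W_2$ at all. How much of $A$ does the whole range see? More generally, *when does solvability for $M_A$ imply solvability for $M_B$?*

In this paper we answer the question for all $A$ of rank at least three and all $B$. If $B$ is indefinite or skew-symmetric and is not a nonzero multiple of $A$, then a nonempty open set of problems is solvable for $M_A$ and unsolvable for $M_B$ (Theorem 2.20). The remaining inclusions have $B$ semidefinite and are listed in Theorem 2.21. The Q-property in order at least three is the special case $A=I$.

It follows that an indefinite matrix of rank at least three is determined, up to a scalar, by the set of problems that it solves. The standard problem behaves differently. There the range is unchanged by positive column scalings, so the automorphisms of the nonnegative orthant have at most $n!$ different ranges.

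We use the following notation. The column space of $A$ is $\mathcal R(A)$, and $A^\dagger$ is its Moore–Penrose inverse. We put
$$q_A(x):=x^TAx,\qquad \omega_A(u,v):=u^TAv-v^TAu .$$
A matrix $A$, symmetric or not, is *positive semidefinite* if $q_A\ge0$. It is *semidefinite* if $A$ or $-A$ is positive semidefinite, and *indefinite* otherwise. Thus skew-symmetric matrices are semidefinite. The nonsingular members of $K(A)$ form the set $K^*(A)$. A *maximal negative subspace* of a nondegenerate form is a subspace of largest dimension on which the form is negative definite. Eigenvectors may be complex, and $\mathcal V_{\mathbb C}$ is the complexification of a real subspace $\mathcal V$.

## 2. Main Results.

We need three definitions. Suppose that $A$ is semidefinite. Its *neutral subspace* is
$$N_A:=\{x:q_A(x)=0\}=\ker(A+A^T).$$
We have $A^T=-A$ on $N_A$. Hence $\ker A=\ker A^T\subseteq N_A$ and $\mathcal R(A)=(\ker A)^\perp$.

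**Definition 2.1.** A semidefinite matrix $A$ is *thin* if $Av$ and $Ax$ are linearly dependent whenever $v,x\in N_A$ and $x^TAv=0$.

Equivalently, either $\dim(N_A/\ker A)\le1$, or this dimension is two and the form $x^TAv$ does not vanish identically on $N_A$.

**Example 2.2.** The matrices
$$F_2=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad F_1=\begin{pmatrix}0&-1&0\\1&1&0\\0&0&1\end{pmatrix}$$
are thin. Their neutral subspaces have dimensions two and one.

**Definition 2.3.** A pair of subspaces $(\mathcal Y,\mathcal Z)$ is *$A$-admissible* if $\mathcal Y\cap\mathcal Z=0$ and $\mathcal Z\subseteq A(\mathcal Y^\perp)$. A subspace $\mathcal V$ is *$A$-regular* if $P^TAP$ is nonsingular, where the columns of $P$ are a basis of $\mathcal V$. The zero subspace counts as regular.

For a regular subspace we have $\mathbb R^n=\mathcal V^\perp\oplus A\mathcal V=\mathcal V\oplus(A\mathcal V)^\perp$.

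**Definition 2.4.** A *weak splitting* of $(A,Q)$ is a pair of subspaces $(\mathcal V,\mathcal W)$ such that $\dim\mathcal V+\dim\mathcal W=n$ and
$$w^TAv=w^TQv=0,\qquad v^TQv\le0\le w^TQw\qquad(v\in\mathcal V,\ w\in\mathcal W).$$
Let $\widehat K(A)$ be the set of $Q$ for which $(A,Q)$ has a weak splitting. We write $A\to B$ if $K^*(A)\subseteq\widehat K(B)$.

**Proposition 2.5.** *Let $A\in\mathbb R^{n\times n}$.*

1. *$K(A)$ is a cone, and $K(cA)=K(A)$ for $c\ne0$. If $P$ is nonsingular, then $K(P^TAP)=P^TK(A)P$, and the same holds for $\widehat K$.*
2. *Every member of $\overline{K(A)}$ is positive semidefinite on $\ker A^T$.*
3. *The set of pairs $(A,Q)$ having a weak splitting is closed, and $\overline{K(A)}\subseteq\widehat K(A)$.*
4. *If two linear maps satisfy $Fv\in\mathbb R\,Gv$ for all $v$, then $F=cG$ for some scalar $c$.*

*Proof.* Items 1 and 2 follow from the definitions; the congruence rule for $K$ is in [3, Proposition 2.7]. The closedness in item 3 follows from the compactness of the Grassmannians. If $X$ is a solution, a weak splitting is given by $\mathcal V=\mathcal R(X)$ and any $\mathcal W\subseteq(A\mathcal V)^\perp$ of dimension $n-\dim\mathcal V$. In item 4, $Gv\mapsto Fv$ is a well-defined endomorphism of the image of $G$ for which every nonzero vector is an eigenvector. □

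Our first two lemmas describe the range in terms of subspaces.

**Lemma 2.6.** *If $Y,Z\succeq0$ and $\mathcal R(Z)\subseteq A(\ker Y)$, then $Y-Z\in K(A)$. Conversely, every $Q\in K(A)$ can be written as $Y-Z$ with $Y,Z\succeq0$ and $(\mathcal R(Y),\mathcal R(Z))$ $A$-admissible. In that case $\mathcal R(Q)=\mathcal R(Y)\oplus\mathcal R(Z)$.*

*Proof.* Write $Z=\sum z_iz_i^T$ with $z_i=Ax_i$ and $x_i\in\ker Y$. Then $X=\sum x_ix_i^T$ is a solution.

Conversely, a solution gives $Q=Y-Z$ with $Z=AXA^T$ and $\mathcal R(Z)\subseteq A(\ker Y)$. If $0\ne e\in\mathcal R(Y)\cap\mathcal R(Z)$, subtract from both matrices the largest multiple of $ee^T$ that leaves both positive semidefinite. This preserves the inclusion and lowers $\operatorname{rank}Y+\operatorname{rank}Z$. After finitely many steps the pair is admissible. Then $\ker Q=\ker Y\cap\ker Z$, which gives the last assertion. □

**Lemma 2.7.** *A nonsingular $Q$ lies in $K(A)$ if and only if $Q$ has a maximal negative subspace $\mathcal V$ with $A\mathcal V=Q\mathcal V$. In that case a simultaneous congruence gives*
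$$Q=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\qquad A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad A_1\text{ nonsingular}.\tag{2.1}$$

*Proof.* Let $Q=Y-Z$ be as in Lemma 2.6, and put $\mathcal V=\ker Y$. Then $\mathbb R^n=\mathcal V\oplus\ker Z$, and $Q$ is negative definite on $\mathcal V$ and positive definite on $\ker Z$. Also $Q\mathcal V=\mathcal R(Z)\subseteq A\mathcal V$, and equality follows by comparing dimensions.

Conversely, given $\mathcal V$, suitable bases of $\mathcal V$ and $(Q\mathcal V)^\perp$ give (2.1). In these coordinates $X=A_1^{-1}A_1^{-T}\oplus0$ is a solution. □

**Lemma 2.8.** *Let $1\le k\le\operatorname{rank}A$, with $k$ even if $A$ is skew-symmetric. Then $\det(P^TAP)$ is a nonzero polynomial in $P\in\mathbb R^{n\times k}$.*

*Proof.* For skew-symmetric $A$, use the canonical form under congruence. Otherwise we use downward induction on $k$. If $k=\operatorname{rank}A$, a full rank factorization $A=FG^T$ gives $\det(P^TAP)=\det(P^TF)\det(G^TP)\not\equiv0$.

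Suppose that the claim holds for some $k\ge2$. For generic $P$, the matrix $A_1=P^TAP$ is nonsingular and not skew-symmetric. Choose $y$ with $y^TA_1^{-1}y\ne0$. If $x\perp y$ and $A_1x\in\mathbb Ry$, then $x=0$. So $y^\perp$ is $A_1$-regular, and the claim holds for $k-1$. □

**Lemma 2.9.** *Let $A\in\mathbb R^{n\times n}$.*

1. *Let $\mathcal V$ be $A$-regular. If $Y,Z\succeq0$, $\mathcal R(Y)\subseteq\mathcal V^\perp$ and $\mathcal R(Z)\subseteq A\mathcal V$, then $Y-Z\in\overline{K^*(A)}$.*
2. *If $A$ is nonsingular, then $K(A)\subseteq\overline{K^*(A)}$.*
3. *$K^*(A)$ lies in the closure of the interior of $K(A)$.*

*Proof.* For item 1, perturb $Y$ and $Z$ so that both inclusions become equalities, and apply Lemma 2.6.

For item 2, suppose first that $A$ is not skew-symmetric. Let $Q=Y-AXA^T$ with $X,Y\succeq0$ and $XY=0$. By Lemma 2.8, there are orthogonal matrices $U$ arbitrarily near $I$ such that $U\mathcal R(X)$ is regular. Item 1 applies to $UYU^T-AUXU^TA^T$, and we let $U$ tend to $I$.

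Now let $A$ be skew-symmetric, and write $Q=Y-Z$ as in Lemma 2.6. The radical of the form $x^TAx'$ on $\ker Y$ is $\ker Y\cap A^{-1}\mathcal R(Y)$. It meets the subspace $A^{-1}\mathcal R(Z)$ of $\ker Y$ only in $0$. So the radical has a complement in $\ker Y$ that contains $A^{-1}\mathcal R(Z)$. This complement is regular, and item 1 applies.

For item 3, assume (2.1) and put $Q_s=(-sI)\oplus I$ for $s>0$. The diagonal blocks of the block triangular matrix $Q_s^{-1}A$ are $-A_1/s$ and $A_2$. For all but finitely many $s$ they have no common eigenvalue, so that $\mathcal V$ is the image of a spectral projector. For $Q'$ near such a $Q_s$, the matrix $Q'^{-1}A$ then has a real invariant subspace near $\mathcal V$ on which it is invertible. This subspace is maximal negative for $Q'$. By Lemma 2.7, $Q_s$ is an interior point of $K(A)$. Let $s$ tend to $1$. □

The relation $A\to B$ survives compression and inversion. This will reduce the indefinite case to matrices of order three or four.

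**Lemma 2.10.** *Suppose that $A\to B$.*

1. *If $P\in\mathbb R^{n\times k}$ and both $A_1=P^TAP$ and $B_1=P^TBP$ are nonsingular, then $A_1\to B_1$.*
2. *If $A$ and $B$ are nonsingular, then $A^{-1}\to B^{-1}$.*

*Proof.* For item 1, complete the columns of $P$ by a basis of $\mathcal R(AP)^\perp$. After this congruence, $A_1$ and $B_1$ are the leading blocks of $A$ and $B$, and the lower left block of $A$ is zero.

Let $Q_1\in K^*(A_1)$, with solution $X_1$. Then $X_1\oplus0$ is a solution for $A$ and $Q_1\oplus\varepsilon^{-2}I$. Hence $Q_1\oplus\varepsilon^{-2}I\in\widehat K(B)$. Apply the congruence $I\oplus\varepsilon I$ and let $\varepsilon$ tend to $0$. By Proposition 2.5, the pair $(B_1\oplus0,\ Q_1\oplus I)$ has a weak splitting $(\mathcal V,\mathcal W)$.

Since $\mathcal W^\perp=(Q_1\oplus I)\mathcal V$, the subspace $\mathcal V$ is invariant under $Q_1^{-1}B_1\oplus0$. The two coordinate projections are polynomials in this matrix, so $\mathcal V=\mathcal V_1\oplus\mathcal V_2$. Nonpositivity forces $\mathcal V_2=0$. Then $\mathcal W=\mathcal W_1\oplus\mathbb R^{n-k}$, and $(\mathcal V_1,\mathcal W_1)$ is a weak splitting of $(B_1,Q_1)$.

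For item 2, let $Q\in K^*(A^{-1})$, with a subspace $\mathcal V_0$ as in Lemma 2.7. The subspace $Q\mathcal V_0=A^{-1}\mathcal V_0$ shows that $Q^{-1}\in K^*(A)$. So $(B,Q^{-1})$ has a weak splitting $(\mathcal V,\mathcal W)$, and $B\mathcal V=\mathcal W^\perp=Q^{-1}\mathcal V$. It follows that $(Q^{-1}\mathcal V,Q^{-1}\mathcal W)$ is a weak splitting of $(B^{-1},Q)$. □

**Lemma 2.11.** *Let $A,B$ be nonsingular with $A\to B$. Suppose that $q_B(u)>0>q_B(v)$, and put*
$$f(t):=(tu+v)^TA(tu-v)=q_A(u)t^2-\omega_A(u,v)t-q_A(v).$$
*If $\omega_B(u,v)\le0$, then $f(t)\ne0$ for all $t>0$. Whatever the sign of $\omega_B(u,v)$, we have $q_A(u)q_A(v)\le0$ and $f\not\equiv0$.*

*Proof.* The last assertion follows from the first, after replacing $v$ by $-v$ if necessary. So suppose that $\omega_B(u,v)\le0$ and $f(t)=0$ for some $t>0$. Put $y=tu+v$, $z=tu-v$ and
$$Q:=uv^T+vu^T=\frac1{2t}(yy^T-zz^T).$$
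Since $Az\perp y$, Lemma 2.6 gives $Q\in K(A^{-1})$. By Lemmas 2.9(2) and 2.10(2), and because $\widehat K(B^{-1})$ is closed, $(B^{-1},Q)$ has a weak splitting $(\mathcal V,\mathcal W)$.

The map $x\mapsto(u^Tx,v^Tx)$ carries the form of $Q$ to the form $2\xi_1\xi_2$ on $\mathbb R^2$. For this form the image of $\mathcal V$ is nonpositive, the image of $\mathcal W$ is nonnegative, and the two are orthogonal. Hence they lie in the lines $\mathbb R(r,-s)$ and $\mathbb R(r,s)$ for some $r,s\ge0$, not both zero. Thus $su+rv\perp\mathcal V$ and $su-rv\in\mathcal W^\perp=B^{-1}\mathcal V$. Therefore
$$0=(su+rv)^TB(su-rv)=s^2q_B(u)-rs\,\omega_B(u,v)-r^2q_B(v)>0,$$
a contradiction. □

For indefinite $B$, put
$$\Sigma_B:=\{x:\ q_B(x)=0,\ (B+B^T)x\ne0\}.$$
This is a smooth hypersurface, and $q_B$ takes both signs near each of its points. If $q_B(u)>0>q_B(v)$, then $t\mapsto q_B(tu+v)$ has two simple real roots, which give two points of $\Sigma_B$. In particular, $\Sigma_B$ spans $\mathbb R^n$.

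**Lemma 2.12.** *Let $A,B$ be nonsingular of order $n\ge3$. If $A\to B$ and $B$ is indefinite, then $q_A=c\,q_B$ for some $c\ne0$.*

*Proof.* Letting $u$ and $v$ tend to a point of $\Sigma_B$ in Lemma 2.11 shows that $q_A=0$ on $\Sigma_B$. Fix $u$ with $q_B(u)=1$, and put $c=q_A(u)$. If $q_B(v)<0$, the polynomial $(q_A-cq_B)(tu+v)$ has degree at most one and has two roots, so it is zero. Thus $q_A=cq_B$ on a nonempty open set, and hence everywhere.

Suppose that $c=0$, so that $A$ is skew-symmetric. Put $H=B+B^T$ and let $x\in\Sigma_B$. If $Hx\notin\mathbb R\,Ax$, choose $e\perp Ax$ with $e^THx>0$. For small $\varepsilon>0$, the vectors $u=x+\varepsilon e$ and $v=x-\varepsilon e$ satisfy $q_B(u)>0>q_B(v)$ and $f\equiv0$. This contradicts Lemma 2.11.

Hence $\Sigma_B$ lies in the union of the eigenspaces of $A^{-1}H$ for nonzero real eigenvalues. One of these eigenspaces, say $\mathcal E$ with eigenvalue $\mu$, has dimension at least $n-1$. On $\mathcal E$ the form $x^THx'=\mu\,x^TAx'$ is both symmetric and skew-symmetric. So $A\mathcal E\subseteq\mathcal E^\perp$, and $n-1\le n/2$. This contradicts $n\ge3$. □

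**Lemma 2.13.** *Let $A,B$ be nonsingular of order three. If $A\to B$ and $B$ is indefinite, then $A$ is a multiple of $B$.*

*Proof.* By Lemma 2.12, we may rescale $A$ so that $A=H+W_a$ and $B=H+W_b$. Here $H$ is symmetric and indefinite, and $W_ax=a\times x$.

In order three the adjugate is a quadratic map, it commutes with transposition, and $\operatorname{adj}W_a=aa^T$. Hence the symmetric part of $\operatorname{adj}A$ is $\operatorname{adj}H+aa^T$. Now $A^{-1}\to B^{-1}$, and $B^{-1}$ is indefinite because $q_{B^{-1}}(Bx)=q_B(x)$. A second application of Lemma 2.12 gives
$$\operatorname{adj}H+aa^T=\kappa\,(\operatorname{adj}H+bb^T),\qquad\kappa\ne0 .$$

Suppose that $\kappa\ne1$. Then $(\kappa-1)\operatorname{adj}H=aa^T-\kappa bb^T$ is singular. So $H$ is singular and, being indefinite, has rank two. Thus $\operatorname{adj}H$ is a nonzero multiple of $ee^T$, where $e$ spans $\ker H$. Since $aa^T-\kappa bb^T$ has rank one, $a$ and $b$ are dependent and lie in $\mathbb Re$. But then $Ae=0$, which is impossible.

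Hence $\kappa=1$ and $b=\pm a$. Suppose that $b=-a\ne0$, so that $\omega_B=-\omega_A\ne0$. As $\Sigma_B$ spans $\mathbb R^3$, there are $x\in\Sigma_B$ and $u$ with $q_B(u)>0$ and $\omega_A(u,x)>0$. Fix $t_0>0$ with $q_A(u)t_0^2-\omega_A(u,x)t_0<0$. For $v$ near $x$ with $q_B(v)<0$, we have $\omega_B(u,v)<0$ and $f(t_0)<0$. The leading coefficient of $f$ is positive, so $f$ has a positive root. This contradicts Lemma 2.11. Therefore $a=b$. □

The skew-symmetric case is settled by a trace inequality.

**Lemma 2.14.** *Let $\operatorname{rank}A\ge3$, and let $B\ne0$ be skew-symmetric. If $K^*(A)\subseteq\overline{K(B)}$, then $B$ is a multiple of $A$.*

*Proof.* Let $Q\in K^*(B)$, and bring $(B,Q)$ to the form (2.1). Being skew-symmetric, $B$ is then block diagonal, and so $Q^{-1}B$ is skew-symmetric. Hence
$$\operatorname{tr}\big[(Q^{-1}B)^2\big]\le0.\tag{2.2}$$
The left side is unchanged by simultaneous congruence. By continuity, (2.2) holds for all $Q\in K^*(A)$.

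Let $\mathcal V$ be $A$-regular and put $\mathcal W=(A\mathcal V)^\perp$. Suppose that $Y',Z'\succeq0$ have column spaces $\mathcal W$ and $\mathcal V$. Then $\mathcal V$ is maximal negative for $Q=(Y'-Z')^{-1}$, and $Q\mathcal V=\mathcal W^\perp=A\mathcal V$. So $Q\in K^*(A)$. Let $Y'$ tend to $ww^T$ and $Z'$ to $vv^T$, where $w\in\mathcal W$ and $v\in\mathcal V$. Then (2.2) gives $2(w^TBv)^2\le0$. Thus $B\mathcal V\subseteq A\mathcal V$ for every $A$-regular $\mathcal V$.

If $q_A(v)\ne0$, this gives $Bv=\lambda Av$, and $q_B(v)=0$ forces $Bv=0$. Since $B\ne0$, it follows that $A$ is skew-symmetric.

Let $Av\ne0$. The plane spanned by $v$ and $x$ is regular whenever $x^TAv\ne0$, and then $Bv\in\operatorname{span}(Av,Ax)$. We can choose two such vectors $x,x'$ with $Av,Ax,Ax'$ independent. Hence $Bv\in\mathbb R\,Av$. If $Av=0$, then $Bv=B(v+x)-Bx\in\mathbb R\,Ax$ for all $x\notin\ker A$, so $Bv=0$. Proposition 2.5(4) finishes the proof. □

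We turn to semidefinite matrices. The next lemma uses classical arguments from inertia theory and the theory of dissipative matrices [4, 8]. We give a proof because we need subspaces that are definite, and not merely semidefinite.

**Lemma 2.15.** *Let $G\in S^k$ be nonsingular and let $C\in\mathbb R^{k\times k}$ be positive semidefinite. Put $T=G^{-1}C$ and $[x,x']=x^*Gx'$. Every eigenvector of $T$ whose eigenvalue has real part zero lies in $(N_C)_{\mathbb C}$. Moreover, $T$ has a real invariant maximal negative subspace if and only if both of the following hold.*

* ($\alpha$) *No eigenvector of $T$ in $(N_C)_{\mathbb C}$ has an eigenvalue with negative real part.*
* ($\beta$) *The form $[\cdot,\cdot]$ is nondegenerate on $\ker(T-\mu I)$ whenever $\operatorname{Re}\mu=0$.*

*Proof.* If $Tx=\mu x$, then
$$x^*(C+C^T)x=2\operatorname{Re}\mu\,[x,x].\tag{2.3}$$
This proves the first assertion.

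Suppose that the subspace exists. In a suitable basis,
$$G=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\quad T=\begin{pmatrix}T_1&T_{12}\\0&T_2\end{pmatrix},\quad C+C^T=\begin{pmatrix}-T_1-T_1^T&-T_{12}\\-T_{12}^T&T_2+T_2^T\end{pmatrix}\succeq0.$$
Let $x=(x_1,x_2)$ be an eigenvector for $\mu$. Then $0\le x_2^*(T_2+T_2^T)x_2=2\operatorname{Re}\mu\,\|x_2\|^2$. If $\operatorname{Re}\mu<0$, then $x_2=0$ and (2.3) is positive. This gives ($\alpha$). If $\operatorname{Re}\mu=0$, then $(0,x_2)\in\ker(C+C^T)$, so $T_{12}x_2=0$. Both $(0,x_2)$ and $(x_1,0)$ then lie in the eigenspace, which gives ($\beta$).

Conversely, assume ($\alpha$) and ($\beta$). Let $\mathcal E$ be the real subspace for which $\mathcal E_{\mathbb C}$ is the sum of the eigenspaces in ($\beta$). For $x\in(N_C)_{\mathbb C}$ and all $x'$, we have $[Tx,x']=-[x,Tx']$. So these eigenspaces are mutually orthogonal, $\mathcal E$ is nondegenerate, and its $[\cdot,\cdot]$-orthogonal complement $\mathcal E'$ is invariant. Choose a maximal negative subspace in each eigenspace, compatibly with complex conjugation. This gives an invariant maximal negative subspace of $\mathcal E$.

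On $\mathcal E'$ no eigenvalue has real part zero. Write $\mathcal E'=\mathcal E_-\oplus\mathcal E_+$ according to the sign of the real part. Along $x(t)=e^{tT}x$, with $x$ real,
$$\frac d{dt}[x(t),x(t)]=2q_C(x(t))\ge0 .$$
Letting $t\to\pm\infty$ shows that the form is nonpositive on $\mathcal E_-$ and nonnegative on $\mathcal E_+$. If $x\in\mathcal E_-$ and $[x,x]=0$, then the vectors $x(t)$, $t\ge0$, span an invariant subspace of $\mathcal E_-\cap N_C$. By ($\alpha$), $x=0$. So $\mathcal E_-$ is a maximal negative subspace of $\mathcal E'$. Its sum with the subspace found in $\mathcal E$ is the one required. □

**Lemma 2.16.** *Let $B$ be positive semidefinite and not skew-symmetric. Then $K(B)$ contains almost every $Q\in S^n$ that is positive semidefinite on $\ker B$.*

*Proof.* Consider the matrices $Q$ for which $Q\mathcal E=B\mathcal E$ for some subspace $\mathcal E\subseteq N_B$ of dimension $j\in\{1,2\}$. They form a semialgebraic set. We count parameters for $\mathcal E$, for the map $Q:\mathcal E\to B\mathcal E$, and for the remaining entries of $Q$. Since $\dim N_B\le n-1$, the set has dimension at most
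$$j(n-1-j)+j^2+\binom{n-j+1}2=\binom{n+1}2-1 .$$

We may therefore assume that $Q$ lies outside this set, is nonsingular, and is positive definite on $\ker B$. Then $T=Q^{-1}B$ has no eigenvector in $(N_B)_{\mathbb C}$ with nonzero eigenvalue. Lemma 2.15, with $G=Q$ and $C=B$, gives an invariant maximal negative subspace $\mathcal V$. As $\mathcal V\cap\ker B=0$, we have $B\mathcal V=Q\mathcal V$. Now apply Lemma 2.7. □

Exact inclusions require a criterion that also covers singular $Q$.

**Lemma 2.17.** *Let $B$ be positive semidefinite and let $\mathcal U:=\mathcal R(Q)\subseteq\mathcal R(B)$. On $\mathcal U$ put $[x,x']=x^*Q^\dagger x'$ and $T=QB^\dagger|_{\mathcal U}$. Then $Q\in K(B)$ if and only if $(\alpha)$ and $(\beta)$ hold, with $\mathcal U\cap BN_B$ in place of $N_C$. The eigenspaces in $(\beta)$ lie in $(\mathcal U\cap BN_B)_{\mathbb C}$, and*
$$T(Bv)=Qv\qquad\text{whenever }Bv\in\mathcal U.\tag{2.4}$$

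*Proof.* We have $B^\dagger Bv-v\in\ker B\subseteq\ker Q$. This gives (2.4), and also $q_{B^\dagger}(Bv)=q_B(v)$. So the compression $C$ of $B^\dagger$ to $\mathcal U$ is positive semidefinite, with neutral subspace $\mathcal U\cap BN_B$.

A basis $y_1,\dots,y_p,z_1,\dots,z_m$ of $\mathcal U$ satisfies $Q=\sum y_iy_i^T-\sum z_jz_j^T$ exactly when its Gram matrix for $[\cdot,\cdot]$ is $I_p\oplus-I_m$. Hence the decompositions $Q=Y-Z$ with $Y,Z\succeq0$ and $\mathcal R(Y)\cap\mathcal R(Z)=0$ correspond to the maximal negative subspaces $\mathcal Z=\mathcal R(Z)$ of $\mathcal U$. The subspace $\mathcal Y=\mathcal R(Y)$ is the $[\cdot,\cdot]$-orthogonal complement of $\mathcal Z$.

The pair $(\mathcal Y,\mathcal Z)$ is $B$-admissible exactly when $y^TB^\dagger z=[y,Tz]$ vanishes on $\mathcal Y\times\mathcal Z$, that is, when $T\mathcal Z\subseteq\mathcal Z$. Now apply Lemmas 2.6 and 2.15. □

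The decomposition in the second item below is the one given by Anderson's shorted operator [1].

**Lemma 2.18.** *Let $B$ be positive semidefinite.*

1. *Let $v\in N_B$ with $Bv\ne0$, and let $\delta>0$. Then no $Q\in K(B)$ satisfies $Qv=-\delta Bv$.*
2. *Every $Y\succeq0$ can be written as $Y_1+Y_2$ with $Y_1,Y_2\succeq0$, $\mathcal R(Y_1)\subseteq\mathcal R(B)$ and $\mathcal R(Y_2)\cap\mathcal R(B)=0$. If $Q_1\in K(B)$ and $\mathcal R(Q_1)\subseteq\mathcal R(B)$, then $Q_1+Y_2\in K(B)$.*

*Proof.* For item 1, suppose that such a $Q$ has a solution $X$, and let $Y=BXB^T+Q$. Put $x=XB^Tv=-XBv$. Then $Yv=Bx-\delta Bv$. Since $x^TY=0$,
$$0\le q_B(x)=\delta\,x^TBv=-\delta\,(Bv)^TX(Bv)\le0.$$
Hence $x=0$ and $Yv=-\delta Bv$. Then $v^TYv=0$, so $Yv=0$. This contradicts $Bv\ne0$.

For item 2, the decomposition is obtained by subtracting rank one matrices as in Lemma 2.6. Write $Q_1=Y'-Z'$ with $B$-admissible column spaces, which lie in $\mathcal R(B)$. Then $\mathcal R(Y'+Y_2)\cap\mathcal R(B)=\mathcal R(Y')$. Taking orthogonal complements gives $\ker(Y'+Y_2)+\ker B=\ker Y'$. Therefore $\mathcal R(Z')\subseteq B\ker(Y'+Y_2)$, and Lemma 2.6 applies. □

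**Lemma 2.19.** *Let $B$ be positive semidefinite, $\mathcal R(A)\subseteq\mathcal R(B)$ and $K(A)\subseteq K(B)$. Let $v\in N_B$ with $r:=Bv\ne0$, and let $x$ lie on the quadric*
$$\Gamma_v:=\{x:\ q_A(x)=x^Tr\}.$$
*Then $v^TAx\le0$. If $v^TAx=0$ and $Ax\notin\mathbb Rr$, then $x\in N_B$.*

*Proof.* Put $z=Ax$ and $y=z-r$. Then $x\perp y$, so $Q=yy^T-zz^T\in K(A)$. Since $v^Ty=v^Tz$, we have $Qv=-(v^Tz)\,r$. Lemma 2.18(1) gives $v^Tz\le0$.

Now suppose that $v^Tz=0$ and $z\notin\mathbb Rr$. Put
$$\mathcal U_0=\mathcal R(B)\cap\{v,x\}^\perp,\qquad \mathcal U=\mathcal U_0+\mathbb Rz .$$
The vectors $y$ and $z$ are independent, and $y\in\mathcal U_0$. So there is a subspace $\mathcal Y$ with $y\in\mathcal Y\subseteq\mathcal U_0$ and $\mathcal U=\mathcal Y\oplus\mathbb Rz$. Choose $Y\succeq0$ with $\mathcal R(Y)=\mathcal Y$. For every $s>0$, the matrix $Q_s=Y-szz^T$ lies in $K(A)$, and hence in $K(B)$.

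Apply Lemma 2.17 to $Q_s$. The real kernel of $T$ is
$$\mathcal E=\{e\in\mathcal U:\ B^\dagger e\perp\mathcal U\}.$$
It does not depend on $s$, and it contains $r=z-y$ because $v\perp\mathcal U$. At $y'+\lambda z$, with $y'\in\mathcal Y$, the form takes the value $y'^TY^\dagger y'-\lambda^2/s$. Thus $[r,r]<0$ for small $s$. If $z\notin\mathcal E$, the form would be positive definite on $\mathcal E$ for large $s$. It would then be degenerate on $\mathcal E$ for some $s$, contrary to ($\beta$).

So $z\in\mathcal E$. From $B^\dagger z\perp z$ we get $B^\dagger z\in N_B$. From $B^\dagger z\perp\mathcal U_0$ we get $B^\dagger z=k+\lambda_1v+\lambda_2x$ with $k\in\ker B$. Here $\lambda_2\ne0$, because $z\notin\mathbb Rr$. Hence $x\in N_B$. □

We can now prove the two main theorems. The first concerns inclusion up to a negligible set.

**Theorem 2.20.** *Let $A,B\in\mathbb R^{n\times n}$ with $\operatorname{rank}A\ge3$. The following are equivalent.*

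* (i) *$K(A)\setminus K(B)$ has Lebesgue measure zero.*
* (ii) *$K(A)\setminus K(B)$ has empty interior.*
* (iii) *$K(A)\subseteq\overline{K(B)}$.*
* (iv) *Either $B$ is a nonzero multiple of $A$, or $B$ is semidefinite, is not skew-symmetric, and satisfies $\mathcal R(A)\subseteq\mathcal R(B)$.*

*Proof.* Assume (iv). In the first case the ranges are equal. In the second, $K(A)$ lies in the set of matrices that are positive semidefinite on $\ker B$. This set is a convex cone with nonempty interior, so Lemma 2.16 gives (i) and (iii). Clearly (i) implies (ii).

Assume (ii) or (iii). Then the interior of $K(A)$ lies in $\overline{K(B)}$. By Lemma 2.9(3), $\overline{K^*(A)}\subseteq\overline{K(B)}$, and in particular $A\to B$.

By Lemma 2.8 there is an $A$-regular subspace $\mathcal V$ with $A\mathcal V=\mathcal R(A)$. Lemma 2.9(1) gives $-AA^T\in\overline{K(B)}$. By Proposition 2.5(2), $\ker B^T\subseteq\ker A^T$. Thus $\mathcal R(A)\subseteq\mathcal R(B)$, and $\operatorname{rank}B\ge\operatorname{rank}A$.

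If $B$ is semidefinite and not skew-symmetric, we are done. If $B$ is skew-symmetric, Lemma 2.14 applies. So let $B$ be indefinite.

Put $k=4$ if $A$ is skew-symmetric and $k=3$ otherwise. In both cases $k\le\operatorname{rank}A$. By Lemma 2.8, for all $P$ in a nonempty open subset of $\mathbb R^{n\times k}$, the matrices $P^TAP$ and $P^TBP$ are nonsingular and the second is indefinite. For these $P$, Lemma 2.10 gives $P^TAP\to P^TBP$. Lemma 2.12 shows that $A$ is not skew-symmetric. So $k=3$, and by Lemma 2.13 the two compressions are linearly dependent.

Linear dependence is a polynomial condition, so it holds for all $P\in\mathbb R^{n\times3}$. Fix $u$ with $q_B(u)=1$, and let $P$ have columns $u,x,y$. We obtain $x^TAy=q_A(u)\,x^TBy$ for all $x,y$. Since $A\ne0$, this proves (iv). □

**Theorem 2.21.** *Let $A,B\in\mathbb R^{n\times n}$ with $\operatorname{rank}A\ge3$. Then $K(A)\subseteq K(B)$ if and only if at least one of the following holds.*

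* (a) *$B$ is a nonzero multiple of $A$.*
* (b) *$B$ is semidefinite, $N_B=\ker B$ and $\mathcal R(A)\subseteq\mathcal R(B)$.*
* (c) *After multiplication by suitable nonzero scalars, $A$ and $B$ are positive semidefinite and $Av=Bv$ for all $v\in N_B$. In addition, either $N_A=N_B$ or $A$ is thin.*

*Proof.* Suppose that $K(A)\subseteq K(B)$ and that (a) and (b) fail. By Theorem 2.20, we may assume that $B$ is positive semidefinite, $\mathcal R(A)\subseteq\mathcal R(B)$ and $N_B\ne\ker B$.

Let $v\in N_B$ with $r=Bv\ne0$. Near $0$, the quadric $\Gamma_v$ is a smooth hypersurface with normal $r$ at $0$. By Lemma 2.19, the linear function $v^TAx$ attains its maximum on $\Gamma_v$ at $0$. Hence $A^Tv\in\mathbb R\,Bv$. This is also true for $v\in\ker B$, since $\ker B\subseteq\ker A^T$. By Proposition 2.5(4), $A^T=-\gamma B$ on $N_B$ for some $\gamma$.

Suppose that $\gamma=0$. Then $N_B\subseteq\ker A^T$, and Lemma 2.19 gives
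$$\Gamma_v\subseteq N_B\cup\{x:Ax\in\mathbb Rr\}.$$
Both subspaces have codimension at least two, because $\operatorname{rank}A\ge3$. They cannot cover a hypersurface. So $\gamma\ne0$, and we replace $A$ by $A/\gamma$.

Now $v^TAx=-x^Tr$, so $x^Tr\ge0$ on $\Gamma_v$. If $q_A$ took a negative value, it would do so at some $x$ with $x^Tr\ne0$. The point $x'=(x^Tr/q_A(x))\,x$ would lie on $\Gamma_v$ and satisfy $x'^Tr<0$. Hence $A$ is positive semidefinite. On $N_B$ we have $q_A=0$. Therefore $N_B\subseteq N_A$, and $A=-A^T=B$ on $N_B$.

Suppose that $A$ is not thin. Choose $e_1,e_2\in N_A$ with $e_1^TAe_2=0$ and $Ae_1,Ae_2$ independent. For $v\in N_B$ with $Av\ne0$, put $\mathcal L_v=N_A\cap(Av)^\perp$. This subspace contains a vector $x$ with $Ax\notin\mathbb R\,Av$. Indeed, if $Av\in\operatorname{span}(Ae_1,Ae_2)$, then one of $e_1,e_2$ will do. Otherwise take a nonzero combination of $e_1,e_2$ orthogonal to $Av$.

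Such vectors $x$ span $\mathcal L_v$, and each lies in $N_B$ by Lemma 2.19. Hence $\mathcal L_v\subseteq N_B$. Fix one such pair $v,x$. Every $e\in N_A$ is orthogonal to $Av'$ for some nonzero combination $v'$ of $v$ and $x$. Since $v'\in N_B$ and $Av'\ne0$, we get $e\in\mathcal L_{v'}\subseteq N_B$. Thus $N_A=N_B$, and (c) holds.

We now prove the converse. Case (a) is clear. In cases (b) and (c), we may assume that $B$ is positive semidefinite and that the scalings in (c) have been made. In both cases $\mathcal R(A)\subseteq\mathcal R(B)$; in (c) this holds because $A$ vanishes on $\ker B$.

Let $Q=Y-Z\in K(A)$ be as in Lemma 2.6, and write $Y=Y_1+Y_2$ as in Lemma 2.18(2). Then $Y_1-Z\in K(A)$, and it suffices to show that $Y_1-Z\in K(B)$. So we may assume that $\mathcal R(Q)\subseteq\mathcal R(B)$ and use Lemma 2.17.

In case (b), $BN_B=0$, and ($\alpha$) and ($\beta$) hold vacuously.

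In case (c) with $N_A=N_B$, the two matrices have the same kernel and the same column space, and $AN_A=BN_B$. By (2.4), their operators $T$ agree on $\mathcal R(Q)\cap BN_B$. So ($\alpha$) and ($\beta$) are the same conditions for $A$ and for $B$.

Finally, assume (c) with $A$ thin. Let $Bv=Av$, with $v\in(N_B)_{\mathbb C}$, be an eigenvector of $T=QB^\dagger|_{\mathcal R(Q)}$ with eigenvalue $\mu$, where $\operatorname{Re}\mu\le0$. If $\mu$ is real, it is enough to consider real $v$. By (2.4), $Qv=\mu Av$. We show that $\operatorname{Re}\mu=0$ and $[Av,Av]\ne0$, which gives ($\alpha$) and ($\beta$).

The case of real $\mu<0$ is excluded by Lemma 2.18(1), applied to $A$.

If $\mu$ is not real, write $v=v_1+iv_2$. Then $Av_1$ and $Av_2$ are independent, so $v^*Av=2i\,v_1^TAv_2\ne0$ by thinness. As $v^*Qv=\mu\,v^*Av$ is real, $\operatorname{Re}\mu=0$. Also $[Av,Av]=v^*Qv/|\mu|^2\ne0$.

If $\mu=0$, then $v\perp\mathcal R(Q)$. Write $Av=y+z$ with $y\in\mathcal R(Y)$ and $z\in\mathcal R(Z)$, and write $z=Ax$ with $x\in\ker Y$. Then
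$$q_A(x)=x^Tz=x^TAv=-v^Tz=0 .$$
So $x\in N_A$, and thinness gives $z\in\mathbb R\,Av$. Hence $Av$ lies in $\mathcal R(Y)$ or in $\mathcal R(Z)$. The form is definite on each of these subspaces, so $[Av,Av]\ne0$. □

**Corollary 2.22.** *Let $\operatorname{rank}A\ge3$.*

1. *If $A$ is indefinite or skew-symmetric, and $K(A)$ and $K(B)$ differ by a set of measure zero, then $B$ is a nonzero multiple of $A$.*
2. *If $A$ is positive semidefinite, then $K(A)=K(B)$ if and only if, for some $c\ne0$, the matrix $cB$ is positive semidefinite, $N_B=N_A$, and $cB=A$ on $N_A$.*

*Proof.* If the ranges agree up to measure zero, then $\operatorname{rank}B\ge3$ by Theorem 2.20. So both theorems also apply with $A$ and $B$ interchanged. Item 1 follows from Theorem 2.20. For item 2, note that when $A$ is positive semidefinite, each case of Theorem 2.21 gives a positive semidefinite multiple $cB$ that agrees with $A$ on $N_B\subseteq N_A$. Interchanging $A$ and $B$ gives $N_A\subseteq N_B$. The converse is case (c). □

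This answers the question about the matrices of [3]. In order at least three, and for fixed positive block sizes, any two distinct matrices $(I+W_1)\oplus-(I+W_2)$ each solve an open set of problems that the other does not. On the other hand, a matrix $W\oplus D$ of rank at least three, with $W$ skew-symmetric and $D$ positive definite, has a range that does not depend on $D$. Proper inclusions also occur: in Example 2.2, $K(F_2)\subsetneq K(F_1)\subsetneq S^3$.

Recall that $Q$ is *feasible* for $M_B$ if $BXB^T+Q\succeq0$ for some $X\succeq0$. The next corollary settles, for rank at least three, the question that [10] treats for rank one.

**Corollary 2.23.** *Let $\operatorname{rank}B\ge3$. Every feasible problem for $M_B$ is solvable if and only if $B$ is semidefinite and $N_B=\ker B$. Almost every feasible problem is solvable if and only if $B$ is semidefinite and not skew-symmetric.*

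*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal R(B)$. The feasible matrices are the differences $Y-Z$ with $Y,Z\succeq0$ and $\mathcal R(Z)\subseteq\mathcal R(B)$. They include $K(\Pi)$. Conversely, write $Y=Y_1+Y_2$ as in Lemma 2.18(2), applied to $\Pi$. The spectral theorem gives $Y_1-Z\in K(\Pi)$, and so $Y-Z\in K(\Pi)$. Now take $A=\Pi$ in Theorems 2.20 and 2.21. Cases (a) and (c) then imply (b), because $N_\Pi=\ker\Pi$. □

For nonsingular $B$, the first assertion contains Theorem 1.1 in orders $n\ge3$. We do not classify the inclusions with $\operatorname{rank}A\le2$. The last example shows that both main theorems fail there.

**Example 2.24.** For $\kappa>0$ and $\kappa\ne1$, consider the indefinite matrix
$$A_\kappa=\begin{pmatrix}0&1+\kappa\\1-\kappa&0\end{pmatrix}.$$
It is a multiple of its own inverse. Every semidefinite $Q\in S^2$ lies in $K(A_\kappa)$. An indefinite $Q$ has the form $uv^T+vu^T$. Its decompositions $Y-Z$ with independent column spaces are those in the proof of Lemma 2.11, one for each $t>0$. By Lemma 2.6, $Q\in K(A_\kappa)$ exactly when
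$$u_1u_2\,t^2-\kappa d\,t-v_1v_2,\qquad d:=u_1v_2-u_2v_1,$$
has a positive root.

Put $p=u_1u_2v_1v_2$. If $p\ge0$, this condition does not depend on $\kappa$. If $p<0$, it reads $d\,u_1u_2>0$ and $\kappa^2\ge-4p/d^2$. Since $d^2=(u_1v_2+u_2v_1)^2-4p$, the number $-4p/d^2$ lies in $(0,1]$. It takes every value in this interval for $u=(1,1)^T$ and $v=(-1,s)^T$ with $s>0$. Hence $K(A_\kappa)$ increases strictly with $\kappa$ on $(0,1)$ and is constant for $\kappa>1$, although no two of the matrices $A_\kappa$ are proportional.
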